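\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
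\newtheorem{definition}[theorem]{Definition}

\title{Learning a weighted infection graph from one outbreak\\ with unknown sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what a single outbreak reveals about a weighted directed graph when the order of the infected vertices is recorded but the sources of infection are not. Khim and Loh posed this problem for their contagion model and treated weights that do not depend on the source. We determine exactly which pairs of weight matrices can be told apart. If every row of the weight matrix contains a zero, as it does in a graph without self-loops, one outbreak identifies the graph and all of its weights up to scale. If all weights are positive, there is a phase transition: the weights are identifiable if and only if $\re\lambda_2+\re\lambda_n\ge\frac32\lambda_1$, where the eigenvalues are ordered by decreasing real part. Under a spectral regularity condition, which holds for almost every positive matrix, we show that maximum likelihood attains the optimal rate in every direction, and that a convex quadratic program does the same. When the graph is known and its weights are identifiable, one further Newton step gives asymptotically normal estimates and valid confidence intervals. The proofs reduce the nonconcave likelihood to quadratic forms evaluated along the path of a P\'olya urn.
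\end{abstract}

\section{Introduction}

Records of an epidemic usually show where cases occurred and in what order. They rarely show who infected whom. The same is true of posts in a social network and of purchases of a new product. Yet the quantities of scientific interest, such as the rate at which one region infects another, belong to the unobserved transmissions. It is natural to ask whether they can be recovered from the one outbreak that actually took place.

Most theory for network inference with hidden sources assumes many independent cascades on the same graph \cite{ACKP,ML,NS}. If vertex labels are also hidden, even repeated outbreaks may fail to determine the graph \cite{LK}. Khim and Loh \cite{KL} proposed a model suited to a single outbreak, in which vertices are communities that accumulate infections. They proved that maximum likelihood is consistent and asymptotically normal when every transmitting edge is observed. For unknown sources, they noted that the likelihood loses its concavity, and they treated only weights $w(u,v)$ that are constant in the source $u$. This excludes distances, borders, and every other covariate of a pair. They left the general case open.

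The model is a P\'olya urn in which the added ball is seen and the drawn ball is not. Inference from one path of an urn is delicate. Le Goff and Soulier \cite{LS} give two-color models in which it fails. The closest positive result we know is due to Bercu and Laulin \cite{BL}, who estimate the memory of the elephant random walk. In our terms, this is a one-parameter family of $2\times2$ matrices with equal row sums, and they obtain a logarithmic rate in the diffusive regime and a polynomial rate in the superdiffusive regime. There is also an estimation theory for multitype branching processes observed by generation \cite{AsK,MT}. In these last two settings, the conditional mean of an observation is linear in the current state. Here it is a ratio of linear functions, and the denominator is responsible for a new threshold.

In this paper, we solve the unknown-source problem for general weights. Our first contribution is a classification, with no assumption beyond strong connectivity, of the pairs of weight matrices that one outbreak can distinguish. It shows that a graph without self-loops is always identifiable, while a positive matrix is identifiable exactly when $\re\lambda_2+\re\lambda_n\ge\frac32\lambda_1$. This threshold differs from the classical urn transition at $\re\lambda_2=\frac12\lambda_1$. Our second contribution is an estimation theory for regular matrices: matching upper and lower bounds in every direction, a convex program that attains them, and confidence intervals.

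The remainder of the paper proceeds as follows. Section~\ref{secModel} describes the model, and Section~\ref{secIdent} states the classification. Section~\ref{secMLE} treats estimation. Section~\ref{secExt} covers edge covariates and shows that regularity cannot simply be dropped. Section~\ref{secDisc} lists open questions. The proofs are in the appendices.

\section{Background and problem setup}
\label{secModel}

\subsection{Notation}

The number of vertices $n\ge2$ is fixed, and the number of infections $k\ge2$ tends to infinity. Counts and distributions are row vectors, $e_v$ is the $v$th standard row vector, and $\one$ is the column of ones. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors or matrices. Sums over $t<k$ start at $t=1$.

\subsection{Stochastic spreading model}

A \emph{weight matrix} is a nonnegative $n\times n$ matrix $W$ whose graph $\{(u,v):W_{uv}>0\}$ is strongly connected. Self-loops are allowed, and $m$ denotes the number of edges. In the model of \cite{KL}, the first infected vertex $v_1$ is uniform. Each later infection crosses the edge $(u,v)$ with probability proportional to $W_{uv}$ times the number of earlier infections at $u$. We observe only $\cI_k=(v_1,\dots,v_k)$, which generates the $\sigma$-field $\cF_k$.

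Let $N_t=\sum_{s\le t}e_{v_s}$ and $x_t=N_t/t$. Summing over the unobserved source gives
\begin{equation}
\label{eqModel}
\PP_W(v_{t+1}=v\mid\cF_t)=f_W(x_t)_v,\qquad f_W(x)=\frac{xW}{xW\one}.
\end{equation}
Here $\PP_W$ is the law of the infinite sequence $(v_t)$. It is unchanged when $W$ is rescaled.

\subsection{Generalized P\'olya urns}

Let $1=\lambda_1,\lambda_2,\dots,\lambda_n$ be the eigenvalues of $W$ divided by its Perron root, listed with multiplicity in order of decreasing real part, and put $\rho_j=\re\lambda_j$. Then $\rho_2<1$. Let $\pi$ and $r$ be the positive left and right Perron vectors with $\pi\one=\pi r=1$, and let $P=\Id-r\pi$.

The counts $N_t$ form an urn process, and $x_t\to\pi$ almost surely \cite{AtK,Jan}. Up to logarithmic factors, the fluctuation of $x_t$ associated with $\lambda_j$, $j\ge2$, has size $t^{\sigma_j-1}$, where
\[
\sigma_j=\max(\rho_j,1/2).
\]
The limit $\pi$ accounts for only $n-1$ of the $n^2-1$ parameters. The others must be learned from these vanishing fluctuations.

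\section{Identifiability}
\label{secIdent}

Two weight matrices can be distinguished with error probabilities tending to zero if and only if their laws are mutually singular. We call $W$ \emph{identifiable} if $\PP_W\perp\PP_{W'}$ for every weight matrix $W'$ that is not proportional to $W$. The competitor $W'$ may have a different graph.

To see where the difficulty lies, take a column $a$ with $\pi a=0$. The perturbation $a\pi$ changes the total infectiousness of each vertex $u$ by $a_u$, and
\begin{equation}
\label{eqSecond}
f_{W+a\pi}(x)-f_W(x)=-\frac{xa}{xW\one+xa}\,\bigl(f_W(x)-\pi\bigr).
\end{equation}
Both factors vanish at $x=\pi$, so the perturbation acts only through a product of two fluctuations. If $a$ belongs to $\lambda_j$, this suggests a total information of order $\sum_t t^{2(\sigma_2+\sigma_j-2)}$, which is finite exactly when $\rho_2+\rho_j<3/2$.

\begin{definition}
Let $\cA(W)\subset\RR^n$ consist of the real vectors in the sum of the generalized right eigenspaces of those $\lambda_j$, $j\ge2$, for which $\rho_2+\rho_j<3/2$. The \emph{hidden space} of $W$ is
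\[
\cH(W)=\{cW+a\pi:\ c\in\RR,\ a\in\cA(W)\}.
\]
\end{definition}

Every $a\in\cA(W)$ satisfies $\pi a=0$. Our first main result says that the hidden space is the only obstruction.

\begin{theorem}
\label{thmClass}
Let $W$ and $W'$ be any two weight matrices.
\begin{itemize}
\item[(a)] If $W'\notin\cH(W)$, then $\PP_W$ and $\PP_{W'}$ are mutually singular.
\item[(b)] If $W'\in\cH(W)$, they are not mutually singular. If in addition $W$ and $W'$ have the same graph, the two laws are mutually absolutely continuous.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{corIdent}
\begin{itemize}
\item[(a)] If every row of $W$ contains a zero, then $W$ is identifiable.
\item[(b)] If all entries of $W$ are positive, then $W$ is identifiable if and only if $\rho_2+\rho_n\ge3/2$.
\end{itemize}
\end{corollary}

Both results are proved in Appendix~\ref{appIdent}. Below the threshold in (b), any estimator is consistent at no more than one of the positive matrices $W+a\pi$, $a\in\cA(W)$.

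As an example, consider two regions with
\[
W=\begin{pmatrix}p+\delta&1-p+\delta\\1-p-\delta&p-\delta\end{pmatrix},\qquad|\delta|<\min(p,1-p).
\]
In the long run, each region has half of the cases, and a fraction $p$ of transmissions stay within a region. The sign of $\delta$ says which region is more infectious. Since $\lambda_2=2p-1$, one outbreak determines this sign if and only if $p\ge7/8$. The submodel $\delta=0$ is the elephant random walk of \cite{BL}, whose usual transition occurs at $p=3/4$.

\section{Maximum likelihood estimation}
\label{secMLE}

\subsection{The log-likelihood and a convex alternative}

We fix the scale by working in the simplex $\cS$ of nonnegative matrices whose entries sum to one. Let $\Theta\subseteq\cS$ be any set containing the true weight matrix $W$. Up to a constant, the log-likelihood is
\[
\ell_k(W')=\sum_{t<k}\log f_{W'}(x_t)_{v_{t+1}},
\]
with value $-\infty$ if a numerator or denominator vanishes. A \emph{maximum likelihood estimator} $\hat W_k$ is any point of $\Theta$ at which $\ell_k$ is within $1/k$ of its supremum over $\Theta$.

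Although $\ell_k$ is not concave, clearing the denominator in \eqref{eqModel} gives a moment condition that is linear in the weights. We use it as in the generalized method of moments \cite{Han}. Let $\psi(x)$ be the column of monomials $x_ux_v$, $u\le v$, and define
\[
G_k=\Id+\sum_{t<k}\psi(x_t)\psi(x_t)^\top,\qquad
Q_k(W')=\Bigl|G_k^{-1/2}\sum_{t<k}\psi(x_t)\bigl[(x_tW'\one)e_{v_{t+1}}-x_tW'\bigr]\Bigr|.
\]
A \emph{moment estimator} $\tilde W_k$ is any point of $\Theta$ at which $Q_k$ is within $1/k$ of its infimum. When $\Theta$ is a polytope, minimizing $Q_k^2$ is a convex quadratic program whose size does not depend on $k$.

\subsection{Rates of convergence}

Let $L$ be the number of indices $j$ with $\rho_j>1/2$.

\begin{definition}
The matrix $W$ is \emph{regular} if no $\rho_j$ equals $1/2$ and the sums $\lambda_i+\lambda_j$, $1\le i\le j\le L$, are distinct.
\end{definition}

Every $W$ with $\rho_2<1/2$ is regular. So is Lebesgue-almost every weight matrix on a graph with all self-loops, or on the complete graph without self-loops (Appendix~\ref{appGeneric}).

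For regular $W$, the eigenvalues $\lambda_1,\dots,\lambda_L$ are simple. Choose right eigenvectors $r_1=r,r_2,\dots,r_L$ for them, and a real basis $r_{L+1},\dots,r_n$ of the invariant subspace of the other eigenvalues. Let $r_1^*=\pi,r_2^*,\dots,r_n^*$ be the dual basis of row vectors, and put
\[
\kappa_{ij}=\kappa_{ij}(k)=\sum_{t<k}t^{2(\sigma_i+\sigma_j-2)}.
\]
Any real or complex matrix can be written uniquely as $\Delta=cW+\Delta_0$ with $\pi\Delta_0r=0$. Define the deterministic norm
\begin{equation}
\label{eqNorm}
\|\Delta\|_k^2=|c|^2+\sum_{i=1}^n\kappa_{1i}\,|r_i^*\Delta_0P|^2+\sum_{i=2}^n\kappa_{2i}\,|r_i^*\Delta_0r|^2.
\end{equation}
The next theorem shows that its unit ball gives the statistical resolution of the data.

\begin{theorem}
\label{thmRates}
Let $W\in\Theta\subseteq\cS$ be a regular weight matrix.
\begin{itemize}
\item[(a)] Under $\PP_W$, we have $\|\hat W_k-W\|_k=O_P(1)$ and $\|\tilde W_k-W\|_k=O_P(1)$.
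\item[(b)] Let $W_k\in\cS$ be deterministic, with $W_k\ge W/2$ entrywise and $\|W_k-W\|_k=O(1)$. If $A_k\in\cF_k$ and $\PP_{W_k}(A_k)\to0$, then $\PP_W(A_k)\to0$.
\end{itemize}
\end{theorem}

Each $\kappa_{ij}$ is either bounded or at least of order $\log k$, and the bounded weights in \eqref{eqNorm} correspond exactly to $\cH(W)$. Hence
\begin{equation}
\label{eqDist}
\dist(\Delta,\cH(W))\le C(\log k)^{-1/2}\|\Delta\|_k.
\end{equation}
Both estimators therefore approach $\cH(W)$, and so they learn everything that Theorem~\ref{thmClass} allows.

We call $\delta_k$ the \emph{optimal rate} at $W$ if both estimators have Euclidean error $O_P(\delta_k)$, and there are $W_k\in\Theta$ with $|W_k-W|\asymp\delta_k$ such that no estimator has error $o_P(\delta_k)$ under both $W$ and $W_k$.

\begin{corollary}
\label{corRates}
Let $W$ be regular and $\Theta=\cS$, so that the graph is unknown.
\begin{itemize}
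\item[(a)] If $W$ is positive, the optimal rate is
\[
\begin{cases}
k^{-(\rho_2+\rho_n-3/2)},&\rho_2+\rho_n>3/2,\\
(\log k)^{-1/2},&\rho_2+\rho_n=3/2,\\
1,&\rho_2+\rho_n<3/2.
\end{cases}
\]
\item[(b)] If every row of $W$ contains a zero, both estimators have error $O_P((\log k)^{-1/2})$. Thresholding either one at $(\log k)^{-1/4}$ recovers the graph with probability tending to one. The rate is optimal if $m>nL$, and in particular on the complete graph without self-loops when $n\ge3$.
\end{itemize}
\end{corollary}

The proofs are in Appendices~\ref{appRates} and~\ref{appCorRates}.

\subsection{Asymptotic theory}

Now suppose the graph is known. Let $\cT$ be the $(m-1)$-dimensional space of real matrices that are supported on its edges and whose entries sum to zero. By Theorem~\ref{thmClass}, the weights are identifiable among matrices with this graph exactly when
\begin{equation}
\label{eqIdent}
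\cT\cap\cH(W)=\{0\}.
\end{equation}
Equivalently, no nonzero $a\in\cA(W)$ is supported on the indices of the strictly positive rows of $W$. Since $\pi a=0$, this is automatic if there is at most one such row.

Take derivatives along $\cT$, and let $J_k=-\nabla^2\ell_k$ be the observed information. Following Le Cam's one-step method \cite[Section 5.7]{vdV}, put
\[
\check W_k=\tilde W_k+J_k(\tilde W_k)^{-1}\nabla\ell_k(\tilde W_k).
\]

\begin{theorem}
\label{thmNormal}
Let $W$ be regular, assume \eqref{eqIdent}, and let $\Theta=\cS\cap(W+\cT)$. Let $W_k^\circ$ be either $\hat W_k$ or $\check W_k$. For every nonzero $h\in\cT$, the following quantities are well defined with probability tending to one, and converge in distribution:
\[
\frac{\langle h,W_k^\circ-W\rangle}{\langle h,J_k(W_k^\circ)^{-1}h\rangle^{1/2}}\longrightarrow\cN(0,1),
\qquad
2\bigl(\ell_k(W_k^\circ)-\ell_k(W)\bigr)\longrightarrow\chi^2_{m-1}.
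\]
\end{theorem}

The proof is in Appendix~\ref{appNormal}. The information may grow at different rates in different directions, and it may remain random after normalization. Nevertheless, the usual intervals for edge weights are asymptotically valid, and computing them requires no knowledge of the spectrum.

\section{Extensions}
\label{secExt}

\subsection{Edge covariates}

We return to the parametrization of \cite{KL}. Each edge of a known graph carries a covariate $X_{uv}\in\RR^d$, and $W(\beta)\in\cS$ has edge weights proportional to $\exp(X_{uv}^\top\beta)$. As in that paper, we assume the covariates do not lie in an affine hyperplane. Let $W=W(\beta_0)$, let $(U,V)$ be a random edge with law proportional to $\pi_uW_{uv}$, and set
\[
I_*=\cov\bigl(\EE[X_{UV}\mid V]\bigr).
\]

\begin{theorem}
\label{thmCov}
Let $W$ be regular and assume \eqref{eqIdent}. Then the maximum likelihood estimator over $\beta\in\RR^d$ satisfies $\hat\beta_k-\beta_0=O_P((\log k)^{-1/2})$. If $I_*$ is nonsingular, then $\sqrt k(\hat\beta_k-\beta_0)\to\cN(0,I_*^{-1})$ in distribution.
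\end{theorem}

With observed sources, the information per infection is $\cov(X_{UV})$ \cite{KL}. Hiding the sources therefore costs exactly $\EE\cov(X_{UV}\mid V)$. This loss is zero in the special case treated in \cite{KL}.

\subsection{Repeated eigenvalues}

Theorem~\ref{thmClass} holds without regularity. Theorem~\ref{thmRates} does not extend in the same way, because distinguishing every pair of parameters need not suffice for estimating the parameter.

\begin{proposition}
\label{propRepeat}
Let $n\ge3$, let $\pi$ be uniform, and fix $\rho\in[3/4,1)$. Consider the positive matrices
\[
W_a=\rho\,\Id+\bigl((1-\rho)\one+a\bigr)\pi,\qquad\pi a=0,\quad|a|\le(1-\rho)/2.
\]
Every $W_a$ is identifiable, but no estimator of $a$ is consistent on this whole family.
\end{proposition}

The reason is that the dominant fluctuation points in a single random direction of the repeated eigenspace. The same mechanism makes least squares inconsistent in autoregressions with repeated explosive roots \cite{Nie,PM}. The results of this section are proved in Appendix~\ref{appExt}.

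\section{Discussion}
\label{secDisc}

Our results quantify the value of tracing transmissions. With known sources, all weights can be estimated at rate $k^{-1/2}$. Without them, many networks remain identifiable, but the optimal rate may be only $(\log k)^{-1/2}$, which is too slow for an outbreak of realistic size. Theorem~\ref{thmCov} gives a condition under which a covariate model restores the usual rate.

Several questions remain. Our estimation theory excludes eigenvalues with $\rho_j=1/2$, where the information is known to behave differently even for two vertices \cite{BL}. We have not classified the irregular families that admit a consistent estimator. Finally, our results are asymptotic with $n$ fixed, and bounds with explicit dependence on $n$ would be useful.

\appendix

\section{Lemmas on P\'olya urns}
\label{appUrn}

Throughout the appendices, we multiply $W$ and $\cS$ by one constant so that $W$ has Perron root $1$. Statements about paths hold $\PP_W$-almost surely. The positive constants $c,C$ in inequalities, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the path. They do not depend on time or on the matrices and quadratic forms being varied. The standard facts (F1)--(F5) are stated in Appendix~\ref{appAux}.

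Put $p_t=f_W(x_t)$, $\eps_{t+1}=e_{v_{t+1}}-p_t$, and $\gamma_t=1/(N_tW\one)$. The $\eps_t$ are bounded martingale differences, and
\begin{equation}
\label{eqRec}
N_{t+1}=N_t(\Id+\gamma_tW)+\eps_{t+1}.
\end{equation}

We also use the embedding of Athreya and Karlin \cite{AtK}. Let $Z(s)$ count the individuals of each type in a branching process where a type-$u$ individual gives birth to type $v$ at rate $W_{uv}$ and never dies. If $\tau_t$ is the time at which the population reaches $t$, we may take $N_t=Z(\tau_t)$. By (F1),
\begin{equation}
\label{eqEmbed}
e^{-s}Z(s)\to\zeta\pi,\qquad\tau_t=\log t-\log\zeta+o(1),\qquad x_t\to\pi,\qquad t\gamma_t\to1,
\end{equation}
where $0<\zeta<\infty$. For $b\in\CC^n$, the process $M_b(s)=Z(s)e^{-sW}b$ is a martingale that jumps by $(e^{-sW}b)_v$ at rate $(Z(s)W)_v$. Hence
\begin{equation}
\label{eqVar}
\EE|M_b(s')-M_b(s)|^2=\int_s^{s'}\sum_v\EE(Z(y)W)_v\,|(e^{-yW}b)_v|^2\,dy.
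\end{equation}
For every initial type, $\EE(Z(y)W)_v$ is $O(e^y)$ and is positive for $y>0$.

\subsection{Size of the fluctuations}

Results of the following kind are classical; see \cite{AN,Jan}, and \cite{Mai} for the limit laws in balanced urns. We include a proof of the form we need. For $a\ne0$, let $\rho(a)$ be the largest real part of an eigenvalue in whose generalized eigenspace $a$ has a nonzero component.

\begin{lemma}
\label{lemGrowth}
Let $a\in\CC^n$ be nonzero, with $\pi a=0$.
\begin{itemize}
\item[(a)] If $\rho(a)<1/2$, then $x_ta=O(t^{-1/2}\sqrt{\log\log t})$. Otherwise, $x_ta=O(t^{\rho(a)-1+\delta})$ for every $\delta>0$.
\item[(b)] If $\rho(a)>1/2$, then
\[
x_ta=t^{\rho(a)-1}(\log t)^d\Bigl(\sum_\theta c_\theta t^{\ii\theta}+o(1)\Bigr),
\]
where $d\ge0$, the sum is over finitely many distinct real $\theta$, and the random $c_\theta$ are not all zero. If $Wa=\lambda a$, then $x_ta=(\xi+o(1))t^{\lambda-1}$ with $\xi\ne0$.
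\end{itemize}
\end{lemma}

\begin{proof}
(a) Let the columns of $R$ be a basis of the smallest invariant subspace containing $a$, and write $WR=RA$. Put $B_t=\sum_{s=2}^t\eps_s$. The maximal Azuma inequality at dyadic times gives $B_t=O(\sqrt{t\log\log t})$. By \eqref{eqRec}, $D_t=(N_t-B_t)R$ satisfies
\[
D_{t+1}=D_t(\Id+\gamma_tA)+\gamma_tB_tRA.
\]
Fix $\alpha>\max(\rho(a),0)$. In a basis where $A$ is triangular with sufficiently small off-diagonal entries, the operator norm of $\Id+\gamma_tA$ is at most $1+\alpha/t$ for large $t$. Therefore
\[
|D_t|\le Ct^\alpha\Bigl(1+\sum_{3\le s<t}s^{-1/2-\alpha}\sqrt{\log\log s}\Bigr).
\]
Take $\alpha<1/2$ in the first case and $\alpha=\rho(a)+\delta$ in the second.

(b) Let $E$ be the sum of the generalized eigenspaces with real parts in $(1/2,1)$. For $b\in E$, equation \eqref{eqVar} shows that $M_b$ is bounded in $L^2$. Its limit $Y(b)$ is linear in $b$, and for $b\ne0$ it has positive variance from every initial type.

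Suppose $b\in E$ is an eigenvector with eigenvalue $\lambda$. Given the process up to time $s$, the variable $e^{\lambda s}Y(b)$ is a sum of independent contributions from the living individuals. Among these are $Z_1(s)$ identically distributed nondegenerate ones. Applying (F2) to their real or imaginary parts gives
\[
\PP(Y(b)=0)\le\EE\min\bigl(1,CZ_1(s)^{-1/2}\bigr)\longrightarrow0,
\]
with $C$ deterministic. Thus $Y(b)\ne0$.

Now let $a'$ be the spectral component of $a$ in $E$. The contribution of $a-a'$ is negligible by (a). By the Jordan decomposition,
\[
e^{sW}a'=e^{\rho(a)s}s^d\Bigl(\sum_\theta e^{\ii\theta s}b_\theta+o(1)\Bigr),
\]
where the sum is nonempty and each $b_\theta$ is an eigenvector with eigenvalue $\rho(a)+\ii\theta$. The functional $b\mapsto M_b(s)$ converges to $Y$ on $E$, and its value at $e^{sW}a'$ is $Z(s)a'$. Substituting $s=\tau_t$ and using \eqref{eqEmbed} proves the claim, with $c_\theta=\zeta^{-\rho(a)-\ii\theta}Y(b_\theta)$.
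\end{proof}

\subsection{Perturbations of first order}

\begin{lemma}
\label{lemFirst}
If $q$ is a real quadratic form with $\nabla q(\pi)\ne0$, then $\sum_tq(x_t)^2=\infty$.
\end{lemma}

\begin{proof}
We may assume $q(\pi)=0$. Let $F(z)=q(z)/(z\one)$. Its gradient is homogeneous of degree zero and equals $b=\nabla q(\pi)$ at $\pi$. Write $Z(s+1)=Z(s)e^W+D_s$. Given the past at time $s$, the vector $D_s$ is a sum of independent centered contributions, so $\EE|D_s|^2=O(e^s)$. The directions of $Z(s+1)$ and $Z(s)e^W$ both tend to $\pi$. The mean value theorem gives
\[
F(Z(s+1))=F(Z(s)e^W)+D_sb+o_P(e^{s/2}).
\]
The contribution of one individual to $D_sb$ is nondegenerate, by \eqref{eqVar} applied to $e^Wb$. Using (F2) conditionally on the past, and then \eqref{eqEmbed}, we obtain
\[
\limsup_{s\to\infty}\PP\bigl(|F(Z(s+1))|\le\delta e^{s/2}\bigr)\le\EE\min\bigl(1,C\delta\zeta^{-1/2}\bigr)=:\omega(\delta),
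\]
with $C$ deterministic. Note that $\omega(\delta)\to0$ as $\delta\to0$.

On the event that $\int_0^\infty F(Z(s))^2e^{-s}\,ds<\infty$, the fraction of $s\in[0,S]$ for which $|F(Z(s+1))|\le\delta e^{s/2}$ tends to one. By Fatou's lemma, this event has probability at most $\omega(\delta)$ for every $\delta$, so it is null. Consequently
\[
\sum_tt\,q(x_t)^2(\tau_{t+1}-\tau_t)=\int_0^\infty\frac{F(Z(s))^2}{Z(s)\one}\,ds=\infty.
\]
Given the whole vertex sequence, $\tau_{t+1}-\tau_t$ has mean $\gamma_t=O(1/t)$. The left side would therefore be almost surely finite on the event $\sum_tq(x_t)^2<\infty$, so this event is null too.
\end{proof}

\subsection{A quadratic strong law}

The next lemma is a version of the quadratic strong law for stochastic algorithms \cite{Pel}.

\begin{lemma}
\label{lemQSL}
Let $W$ be regular with $L<n$, and put $R=(r_{L+1},\dots,r_n)$. There is a deterministic positive definite matrix $\Sigma$ such that, for each real $\theta$,
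\[
\frac1{\log k}\sum_{t<k}(x_tR)^\top(x_tR)\to\Sigma,\qquad
\frac1{\log k}\sum_{t<k}t^{-1/2+\ii\theta}x_tR\to0.
\]
\end{lemma}

\begin{proof}
Write $WR=RA$, $H=A-\Id/2$, and $V_t=\sqrt t\,x_tR$. The eigenvalues of $H$ have negative real parts. Lemma~\ref{lemGrowth} gives $V_t=O(\sqrt{\log\log t})$, and it shows that $x_t-\pi$ and $t\gamma_t-1$ decay polynomially. So \eqref{eqRec} gives, for some $\delta>0$,
\[
V_{t+1}=V_t+t^{-1}V_tH+t^{-1/2}\eps_{t+1}R+O(t^{-1-\delta}).
\]
Sum the increments of $V_t^\top V_t$ and divide by $\log k$. The boundary term tends to zero. The martingale $\sum t^{-1/2}V_t^\top\eps_{t+1}R$ has predictable variation $O(\log k\log\log k)$, so it is $o(\log k)$ by (F4). Since $p_t\to\pi$ and $\pi R=0$, (F4) also gives
\[
\frac1{\log k}\sum_{t<k}t^{-1}(\eps_{t+1}R)^\top(\eps_{t+1}R)\to\Omega:=R^\top\diag(\pi)R,
\]
and $\Omega$ is positive definite. Apart from the drift, the remaining terms are summable. Thus $\Sigma_k=(\log k)^{-1}\sum_{t<k}V_t^\top V_t/t$ satisfies $H^\top\Sigma_k+\Sigma_kH\to-\Omega$. The linear map on the left is invertible, so
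\[
\Sigma_k\to\Sigma=\int_0^\infty e^{sH^\top}\Omega\,e^{sH}\,ds.
\]
Similarly, summing the increments of $t^{\ii\theta}V_t$ gives $\sum_{t<k}t^{\ii\theta-1}V_t(H+\ii\theta\,\Id)=o(\log k)$, and $H+\ii\theta\,\Id$ is invertible.
\end{proof}

\section{Proofs for Section~\ref{secIdent}}
\label{appIdent}

For a matrix $\Delta$, define two vector-valued quadratic forms:
\begin{align}
q_\Delta(x)&=(xW\one)\,x\Delta-(x\Delta\one)\,xW,\notag\\
\tilde q_\Delta(x)&=(xr)\,x\Delta-(x\Delta r)\,xW=(xr)\,x\Delta P-(x\Delta r)\,xWP.\label{eqTilde}
\end{align}
The last equality holds because $\tilde q_\Delta(x)r=0$. Both forms are linear in $\Delta$ and vanish for $\Delta=W$. If $W'=W+\Delta$, then
\begin{equation}
\label{eqDiff}
f_{W'}(x)-f_W(x)=\frac{q_\Delta(x)}{(xW\one)(xW'\one)}.
\end{equation}
The vectors $q_\Delta(x)/(xW\one)$ and $\tilde q_\Delta(x)/(xr)$ are the projections of $x\Delta$ along $xW$ onto $\{z:z\one=0\}$ and $\{z:zr=0\}$. Each is therefore a projection of the other, and these projections are uniformly bounded over probability vectors $x$. Hence
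\begin{equation}
\label{eqCompare}
|q_\Delta(x)|\asymp|\tilde q_\Delta(x)|
\end{equation}
uniformly over such $x$ and all complex $\Delta$.

\subsection{Proof of Theorem~\ref{thmClass}}

Write $W'=cW+\Delta$ with $c=\pi W'r>0$, so that $\pi\Delta r=0$. Let $p_t'=f_{W'}(x_t)$. By \eqref{eqDiff} and \eqref{eqCompare}, $|p_t'-p_t|\asymp|\tilde q_\Delta(x_t)|$. We first show that $\sum_t|p_t'-p_t|^2$ is almost surely finite if $W'\in\cH(W)$, and almost surely infinite otherwise.

\emph{Case 1: $\Delta P\ne0$.} Choose a real column $b$ with $\Delta Pb\ne0$, and let $q(x)=\tilde q_\Delta(x)b$. Both $x\Delta r$ and $xWP$ vanish at $\pi$. By \eqref{eqTilde}, $\nabla q(\pi)=(\Id+r\pi)\Delta Pb\ne0$. The series diverges by Lemma~\ref{lemFirst}.

If $\Delta P=0$, then $\Delta=a\pi$ with $a=\Delta r$ and $\pi a=0$, and $\tilde q_\Delta(x)=-(xa)\,xWP$. This leaves two cases.

\emph{Case 2: $a\notin\cA(W)$.} Here $\rho(a)+\rho_2\ge3/2$, so both terms exceed $1/2$. Let $b$ be an eigenvector for $\lambda_2$. By Lemma~\ref{lemGrowth}(b), for large $t$,
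\[
|\tilde q_\Delta(x_t)b|^2=|\lambda_2|^2\,|x_ta|^2\,|x_tb|^2\ge\frac{1}{Ct}\Bigl|\sum_\theta c_\theta t^{\ii\theta}+o(1)\Bigr|^2.
\]
The sums $\sum_{t<k}t^{-1+\ii\theta}$ are bounded for $\theta\ne0$. Summing the right side over $t<k$ therefore gives $C^{-1}(\sum_\theta|c_\theta|^2+o(1))\log k$, and the series diverges.

\emph{Case 3: $a\in\cA(W)$.} We may assume $a\ne0$. Since $\sigma_2<1$, the definition of $\cA(W)$ gives $\max(\rho(a),1/2)+\sigma_2<3/2$. Lemma~\ref{lemGrowth}(a), applied to $a$ and to the columns of $WP$, yields $\tilde q_\Delta(x_t)=O(t^{-1/2-\delta})$ for some $\delta>0$. The series converges.

We now pass to the laws by the Hellinger argument of Kakutani \cite{Kak} and Kabanov, Liptser, and Shiryaev \cite{KLS}. Let $\Lambda_k=\prod_{t<k}p_t'(v_{t+1})/p_t(v_{t+1})$, and put
\[
h_t=1-\sum_v\sqrt{p_t(v)p_t'(v)}\ge|p_t'-p_t|^2/8.
\]
Since $(1-h)e^h\le1$, the process $\sqrt{\Lambda_k}\exp(\sum_{t<k}h_t)$ is a nonnegative supermartingale, and so it is almost surely bounded. In Cases 1 and 2, this forces $\Lambda_k\to0$. Part (a) follows from (F3).

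In Case 3, put $y_t=p_t'(v_{t+1})/p_t(v_{t+1})-1$. After the finite stopping time at which every vertex has been infected, $p_t$ and $p_t'$ are strictly positive. From then on, the $y_t$ are martingale differences. Their conditional variances are summable because $p_t\to\pi$. Thus $\sum y_t$ and $\sum y_t^2$ converge, and $\lim\Lambda_k>0$ unless a factor vanishes before that stopping time.

If the graphs agree, no factor vanishes, and $\PP_W\ll\PP_{W'}$ by (F3). Part (a) then implies $W\in\cH(W')$, and symmetry gives the reverse relation. If the graphs differ, then $a\ne0$, so $a_u<0$ for some $u$. Since $W'\ge0$, row $u$ of $W$ is strictly positive, and every finite sequence starting at $u$ has positive $\PP_W$-probability. Choose such a sequence that visits every vertex and has positive $\PP_{W'}$-probability. On the corresponding event, $\lim\Lambda_k>0$, so the laws are not singular. \qed

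\subsection{Proof of Corollary~\ref{corIdent}}

Suppose $cW+a\pi\ge0$ and $\pi a=0$. A zero in row $u$ of $W$ forces $a_u\ge0$. If this holds for all $u$, then $a=0$, which proves (a). For (b), note that $\cA(W)=\{0\}$ exactly when $\rho_2+\rho_n\ge3/2$. If $a\in\cA(W)$ is small and nonzero, then $W+a\pi$ is positive and is not proportional to $W$. \qed

\section{Computational lemmas}
\label{appComp}

\subsection{Regular matrices are generic}
\label{appGeneric}

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of a matrix, in any order. Multiply together all the forms $\mu_i+\mu_j-\mu_a-\mu_b$ with $\{i,j\}\ne\{a,b\}$ as multisets, and all the forms $\mu_i+\mu_j-\mu_a$ with $a\notin\{i,j\}$. The product is symmetric, so it is a polynomial in the matrix entries. It vanishes at every irregular weight matrix, since $\rho_j=1/2$ means $\lambda_j+\bar\lambda_j=\lambda_1$.

Every factor has coefficients of both signs, so the product is nonzero at some real diagonal matrix of trace zero. Such a matrix is similar to a real matrix with zero diagonal. The polynomial is therefore not identically zero on the matrices supported on a graph with all self-loops, or on the matrices with zero diagonal. In either space, its zero set has measure zero.

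\subsection{Quadratic forms along the urn path}

From here through Appendix~\ref{appCov}, $W$ is regular. Write a complex quadratic form as $q=\sum_{i\le j}q_{ij}\psi_{ij}$, where $\psi_{ij}(x)=(xr_i)(xr_j)$, and set
\[
\|q\|_k^2=\sum_{i\le j}\kappa_{ij}|q_{ij}|^2.
\]
Let $|q|$ be the Euclidean norm of its coefficients in the monomials $x_ux_v$, so that $|q|\le C\|q\|_k$. For vector-valued forms, we sum the squared norms of the components.

Put $\xi_j=\lim_tt^{1-\lambda_j}x_tr_j$ for $j\le L$. Then $\xi_1=1$, and all $\xi_j$ are nonzero by Lemma~\ref{lemGrowth}. Let $\cP=\{(i,j):i\le j\le L,\ \rho_i+\rho_j\ge3/2\}$. Indexing $\Sigma$ by $L+1,\dots,n$, define
\[
\Gamma_k(q,\xi)=\sum_{t<k}\Bigl|\sum_{(i,j)\in\cP}q_{ij}\xi_i\xi_j\,t^{\lambda_i+\lambda_j-2}\Bigr|^2+\log k\sum_{i,j>L}\Sigma_{ij}\,q_{1i}\bar q_{1j}.
\]

\begin{lemma}
\label{lemGram}
Uniformly over quadratic forms $q$,
\begin{align}
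\sum_{t<k}|q(x_t)|^2&=\Gamma_k(q,\xi)+o(\|q\|_k^2)+O(|q|\,\|q\|_k),\label{eqGram}\\
|q|^2+\sum_{t<k}|q(x_t)|^2&\asymp\|q\|_k^2.\label{eqEquiv}
\end{align}
\end{lemma}

\begin{proof}
We regard $(\psi_{ij}(x_t))_{t<k}$ as a Euclidean vector and distinguish three kinds of pairs.
\begin{itemize}
\item If $(i,j)\in\cP$, the vector differs from $(\xi_i\xi_jt^{\lambda_i+\lambda_j-2})_{t<k}$ by $o(\kappa_{ij}^{1/2})$.
\item If $i=1$ and $j>L$, it differs from $(x_tr_j)_{t<k}$ by $o(\sqrt{\log k})$, by Lemma~\ref{lemQSL} and $x_tr\to1$. Here $\kappa_{1j}\sim\log k$.
\item For every other pair, $\sigma_i+\sigma_j<3/2$. The vector has bounded norm by Lemma~\ref{lemGrowth}(a), and $\kappa_{ij}$ is bounded.
\end{itemize}
The first two kinds are asymptotically orthogonal. Indeed, let $j>L$. If $\re\alpha=-1/2$, then $\sum_{t<k}t^\alpha x_tr_j=o(\log k)$ by Lemma~\ref{lemQSL}. If $\re\alpha>-1/2$, then Lemma~\ref{lemGrowth}(a) bounds this sum by
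\[
O\bigl(k^{\re\alpha+1/2}\sqrt{\log\log k}\bigr)=o\bigl(k^{\re\alpha+1/2}\sqrt{\log k}\bigr).
\]
Together with the first limit in Lemma~\ref{lemQSL}, this proves \eqref{eqGram}.

By regularity, the exponents $\alpha=\lambda_i+\lambda_j-2$, $(i,j)\in\cP$, are distinct. Multiply $(t^\alpha)_{t<k}$ by $k^{-\alpha-1/2}$ if $\re\alpha>-1/2$, and by $(\log k)^{-1/2}$ if $\re\alpha=-1/2$. The Gram matrix of these vectors converges to a block diagonal matrix. One block is the Gram matrix of the linearly independent functions $s^\alpha$ in $L^2(0,1)$, and the other is an identity matrix. The limit is therefore positive definite.

Since $\xi_i\xi_j\ne0$ and $\Sigma$ is positive definite, it follows that $\Gamma_k(q,\xi)+|q|^2\asymp\|q\|_k^2$ for large $k$. Insert this in \eqref{eqGram} and use $|q|\|q\|_k\le\delta\|q\|_k^2+|q|^2/\delta$ with $\delta$ small. This gives \eqref{eqEquiv} for large $k$. For the remaining $k$, both sides are comparable to $|q|^2$.
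\end{proof}

\begin{lemma}
\label{lemNorm}
Uniformly over complex matrices $\Delta$,
\[
\|\Delta\|_k^2\asymp|\Delta|^2+\|q_\Delta\|_k^2\asymp|\Delta|^2+\sum_{t<k}|q_\Delta(x_t)|^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eqCompare} and \eqref{eqEquiv}, it suffices to compare $\|\Delta\|_k^2$ with $|\Delta|^2+\|\tilde q_\Delta\|_k^2$. Put $a_i=r_i^*\Delta_0r$. Since $\tilde q_\Delta=\tilde q_{\Delta_0}$, equation \eqref{eqTilde} reads
\[
\tilde q_\Delta=\sum_{i=1}^n\psi_{1i}\,r_i^*\Delta_0P-\sum_{i,j\ge2}a_i\,\psi_{ij}\,r_j^*W.
\]
The two sums involve different monomials. The first contributes exactly the first sum in \eqref{eqNorm}. The second contributes at most $C\sum_{i\ge2}\kappa_{2i}|a_i|^2$, because $\kappa_{ij}\le\kappa_{2i}$ for $j\ge2$.

If $L\ge2$, multiplying the second sum by $r_2$ gives $\lambda_2\sum_{i\ge2}a_i\psi_{2i}$, which supplies the matching lower bound. If $L=1$, all $\kappa_{2i}$ with $i\ge2$ are bounded, and the term $|\Delta|^2$ supplies it. Finally, $|\pi\Delta r|\le C|\Delta|\le C\|\Delta\|_k$.
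\end{proof}

\subsection{A uniform martingale bound}

The information in some directions is only of order $\log k$, so we need a uniform bound with no logarithmic loss. Let $\eta=\min_u\pi_u/4$, and define
\[
\cD=\{x\in\CC^n:\max_u|x_u-\pi_u|<2\eta\}.
\]
Let $\chi_t$ be the indicator that $\max_u|x_t(u)-\pi_u|\le\eta$. Only finitely many $\chi_t$ are zero. On $\cD$, we have $\re x_u>\pi_u/2$. Hence $1/(xW)_v$ and $1/(xW'\one)$ are holomorphic and bounded there, uniformly over $W'\in\cS$.

\begin{lemma}
\label{lemUniform}
There are random variables $K_k=O_P(1)$ such that
\[
\Bigl|\sum_{t<k}\chi_t\,\phi(x_t)\,q(x_t)\,\eps_{t+1}(v)\Bigr|\le K_k\,\|q\|_k\,\sup_\cD|\phi|
\]
simultaneously for all vertices $v$, quadratic forms $q$, and bounded holomorphic functions $\phi$ on $\cD$.
\end{lemma}

\begin{proof}
By Cauchy's estimates, $\phi(x)=\sum_\nu\phi_\nu((x-\pi)/\eta)^\nu$ with $|\phi_\nu|\le2^{-|\nu|}\sup_\cD|\phi|$, where $|\nu|$ is the degree of the multi-index $\nu$. The inequality therefore holds with
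\[
K_k=\sum_\nu\sum_v\sum_{i\le j}2^{-|\nu|}\kappa_{ij}^{-1/2}\Bigl|\sum_{t<k}\chi_t\Bigl(\frac{x_t-\pi}{\eta}\Bigr)^\nu\psi_{ij}(x_t)\,\eps_{t+1}(v)\Bigr|.
\]
Fix $k$ and $A>0$. In each inner sum, insert the $\cF_t$-measurable indicator that $\sum_{s\le t}|\psi_{ij}(x_s)|^2\le A\kappa_{ij}(k)$. The resulting martingale has second moment at most $A\kappa_{ij}(k)$. The modified $K_k$ thus has expectation at most $2^nn^3\sqrt A$. By \eqref{eqEquiv}, the probability that the modification changes anything tends to zero as $A\to\infty$, uniformly in $k$.
\end{proof}

\section{Consistency and asymptotic normality}

\subsection{Proof of Theorem~\ref{thmRates}}
\label{appRates}

For $W'=W+\Delta\in\cS$, equation \eqref{eqDiff} gives
\begin{equation}
\label{eqY}
y_v(x):=\frac{f_{W'}(x)_v}{f_W(x)_v}-1=\frac{q_\Delta(x)_v}{(xW'\one)(xW)_v},\qquad x\in\cD.
\end{equation}
Both $y_v$ and $y_v^2$ are the product of $(q_\Delta)_v$ and a uniformly bounded holomorphic function. Also, $\sum_vp_t(v)y_v(x_t)=0$ when $\chi_t=1$. Write $e_{v_{t+1}}=p_t+\eps_{t+1}$. For any fixed real $b$, Lemmas~\ref{lemNorm} and~\ref{lemUniform} then give
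\begin{equation}
\label{eqBasic}
\sum_{t<k}\chi_t\bigl(y_{v_{t+1}}(x_t)-b\,y_{v_{t+1}}(x_t)^2\bigr)
=-b\sum_{t<k}\chi_t\sum_vp_t(v)y_v(x_t)^2+O(K_k\|\Delta\|_k),
\end{equation}
uniformly over $\cS$. By Lemma~\ref{lemNorm} and the boundedness of $\cS$, the double sum lies between $c\|\Delta\|_k^2-C$ and $C\|\Delta\|_k^2$.

\emph{Maximum likelihood.} When $\chi_t=1$, the $y_v(x_t)$ are bounded above by a deterministic constant. So $\log(1+y)\le y-by^2$ on their range, for some deterministic $b>0$. Each of the finitely many other terms of $\ell_k(W')-\ell_k(W)$ is at most $-\log p_t(v_{t+1})$. Therefore
\[
\ell_k(W')-\ell_k(W)\le C+CK_k\|\Delta\|_k-c\|\Delta\|_k^2\qquad\text{for all }W'\in\cS.
\]
At $W'=\hat W_k$, the left side is at least $-1$. Hence $\|\hat W_k-W\|_k=O_P(1)$.

\emph{Moment estimator.} By duality,
\[
Q_k(W')=\sup_{q\ne0}\frac{\sum_{t<k}\langle q(x_t),\,(x_tW'\one)e_{v_{t+1}}-x_tW'\rangle}{\bigl(|q|^2+\sum_{t<k}|q(x_t)|^2\bigr)^{1/2}},
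\]
where $q$ ranges over $\RR^n$-valued quadratic forms. The residual decomposes as
\[
(x_tW'\one)e_{v_{t+1}}-x_tW'=(x_tW'\one)\eps_{t+1}-\frac{q_\Delta(x_t)}{x_tW\one}.
\]
By Lemma~\ref{lemUniform} and \eqref{eqEquiv}, the first term contributes at most $C(1+K_k)$ in absolute value to the ratio, uniformly in $q$ and $W'$. In particular, $Q_k(W)=O_P(1)$, and so $Q_k(\tilde W_k)=O_P(1)$. Taking $q=-q_\Delta$ and writing $B=\sum_{t<k}|q_\Delta(x_t)|^2$, we get
\[
Q_k(W')\ge\frac{cB}{\sqrt{C+B}}-C(1+K_k).
\]
Thus $B=O_P(1)$ at $W'=\tilde W_k$, and Lemma~\ref{lemNorm} completes part (a).

\emph{Lower bound.} If $W'\in\cS$ and $W'\ge W/2$, then $f_{W'}\ge c_0f_W$ on all probability vectors, for a deterministic $c_0>0$. So $\log(1+y)\ge y-by^2$ on the relevant range, for some deterministic $b$. By \eqref{eqBasic}, $\ell_k(W_k)-\ell_k(W)$ is bounded below in $\PP_W$-probability. Part (b) now follows from
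\[
\PP_W(A_k)\le\PP_W\bigl(\ell_k(W_k)-\ell_k(W)<-M\bigr)+e^M\,\PP_{W_k}(A_k),
\]
by letting $k\to\infty$ and then $M\to\infty$. \qed

\subsection{Proof of Corollary~\ref{corRates}}
\label{appCorRates}

Suppose $\Delta\in\cT$ is fixed and nonzero, $\delta_k$ is bounded, and $\delta_k\|\Delta\|_k=O(1)$. For a small deterministic $c_0>0$, Theorem~\ref{thmRates}(b) applies to $W_k=W+c_0\delta_k\Delta$. An estimator within $o_P(\delta_k)$ of $W_k$ under $\PP_{W_k}$ is then also within $o_P(\delta_k)$ of $W_k$ under $\PP_W$. So it cannot be within $o_P(\delta_k)$ of $W$. For each lower bound, it suffices to exhibit such a $\Delta$.

(a) The stated rate has the order of $\kappa_{2n}^{-1/2}$, and every weight in the two sums in \eqref{eqNorm} is at least $\kappa_{2n}$. For matrices whose entries sum to zero, $|\Delta|\asymp|\Delta_0|$. This gives the upper bound. For the lower bound, let $a$ be a nonzero real or imaginary part of $r_n$, and subtract a multiple of $W$ from $a\pi$ to obtain $\Delta\in\cT$. Then $\Delta\ne0$ and $\|\Delta\|_k^2=O(\kappa_{2n})$.

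(b) The cone generated by $\cS-W$ is closed, since $\cS$ is a polytope. By the proof of Corollary~\ref{corIdent}(a), it meets $\cH(W)$ only at zero. Hence $|\Delta|\le C\dist(\Delta,\cH(W))$ on this cone, and \eqref{eqDist} gives the upper bound. The statement about thresholding follows.

The equations $r_i^*\Delta=0$, $i\le L$, impose $nL$ real constraints, because the span of these rows is closed under conjugation. If $m>nL$, they have a nonzero real solution supported on the graph. This solution is not a multiple of $W$. Subtracting a multiple of $W$ gives a nonzero element of $\cT$ whose norm is $O(\sqrt{\log k})$.

Finally, suppose there are no self-loops and $n\ge3$. If $L\ge n-1$, then $0=\sum_j\rho_j\ge1+(n-2)/2-1>0$, a contradiction. So $L\le n-2$, and the complete graph has $m=n(n-1)>nL$. \qed

\subsection{Proof of Theorem~\ref{thmNormal}}
\label{appNormal}

Let $\cT_\CC$ be the complexification of $\cT$. The inequality \eqref{eqDist} also holds for complex matrices when $\cH(W)$ is complexified. Together with \eqref{eqIdent}, it gives
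\begin{equation}
\label{eqSmall}
|\Delta|\le C(\log k)^{-1/2}\|\Delta\|_k,\qquad\Delta\in\cT_\CC.
\end{equation}
For $\Delta\in\cT_\CC$, define
\[
g_\Delta(x)_v=\frac{(x\Delta)_v}{(xW)_v}-\frac{x\Delta\one}{xW\one}=\frac{q_\Delta(x)_v}{(xW\one)(xW)_v},
\]
with value zero if $(xW)_v=0$. Since $\Delta$ is supported on the graph, $|g_\Delta(x)|/|\Delta|$ has a deterministic bound over all probability vectors $x$. The score $S_k\in\cT$ and the conditional information $I_k$ are given by
\[
\langle S_k,\Delta\rangle=\sum_{t<k}g_\Delta(x_t)_{v_{t+1}},\qquad
\langle\Delta,I_k\Delta\rangle=\sum_{t<k}\sum_vp_t(v)\,g_\Delta(x_t)_v^2,
\]
where the inner product is extended bilinearly. By Lemma~\ref{lemNorm} and \eqref{eqSmall}, $|I_k^{1/2}\Delta|\asymp\|\Delta\|_k$ on $\cT_\CC$ for large $k$.

\emph{Step 1: Quadratic expansion.} Let
\[
\mathcal R_k(\Delta)=\ell_k(W+\Delta)-\ell_k(W)-\langle S_k,\Delta\rangle+\tfrac12\langle\Delta,I_k\Delta\rangle.
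\]
This function is holomorphic on a fixed neighborhood of zero in $\cT_\CC$. The terms with $\chi_t=0$ contribute $O(|\Delta|)$.

For small $|\Delta|$, the function $y_v$ in \eqref{eqY} equals $(g_\Delta)_v(1+O(|\Delta|))$ on $\cD$. Hence $\log(1+y_v)-(g_\Delta)_v$ is the product of $(q_\Delta)_v$ and a holomorphic function of size $O(|\Delta|)$. By Lemmas~\ref{lemNorm} and~\ref{lemUniform}, its sum against $\chi_t\eps_{t+1}(v)$ is $O(K_k|\Delta|\|\Delta\|_k)$. Since $y$ and $g_\Delta$ both have mean zero under $p_t$, its conditional mean is
\[
\sum_vp_t(v)\log(1+y_v(x_t))=-\frac12\sum_vp_t(v)\,g_\Delta(x_t)_v^2+O\bigl(|\Delta|\,|q_\Delta(x_t)|^2\bigr).
\]
Altogether, $|\mathcal R_k(\Delta)|\le C|\Delta|(1+K_k\|\Delta\|_k+\|\Delta\|_k^2)$.

Now put $z=I_k^{1/2}\Delta$ and $U_k=I_k^{-1/2}S_k$. By \eqref{eqSmall},
\begin{equation}
\label{eqLAQ}
\ell_k(W+I_k^{-1/2}z)-\ell_k(W)=\langle U_k,z\rangle-\tfrac12\langle z,z\rangle+o_P(1),
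\end{equation}
uniformly over bounded sets of complex $z$. By Cauchy's estimates, the first and second derivatives of the remainder are also $o_P(1)$ uniformly on bounded sets.

\emph{Step 2: The score.} We show that $I_k$ is asymptotically determined by a short initial part of the outbreak. We have
\[
p_t(v)\,g_\Delta(x_t)_v^2=\frac{q_\Delta(x_t)_v^2}{(x_tW\one)^3(x_tW)_v}
\]
for large $t$, and the denominator tends to $\pi_v$. By \eqref{eqGram} and \eqref{eqSmall}, uniformly on $\cT$,
\[
\langle\Delta,I_k\Delta\rangle=\sum_v\pi_v^{-1}\,\Gamma_k\bigl((q_\Delta)_v,\xi\bigr)+o(\|\Delta\|_k^2).
\]
Let $t_k=\lceil(\log k)^{1/4}\rceil$. Define the quadratic form $\bar I_k$ by the sum on the right, with each $\xi_j$ replaced by $t_k^{1-\lambda_j}x_{t_k}r_j$. This replacement converges to $\xi_j$, so it changes $\Gamma_k(q,\xi)$ by $o(\|q\|_k^2)$. Thus $\bar I_k$ is $\cF_{t_k}$-measurable, and
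\begin{equation}
\label{eqEarly}
\bar I_k^{-1/2}I_k\bar I_k^{-1/2}\to\Id.
\end{equation}
Its smallest eigenvalue is eventually at least $c\log k$. Whenever that eigenvalue is below $\sqrt{\log k}$, redefine $\bar I_k=\sqrt{\log k}\,\Id$. This affects only finitely many $k$ on each path.

The terms with $t<t_k$ contribute $O(t_k/\sqrt{\log k})=o(1)$ to $\bar U_k=\bar I_k^{-1/2}S_k$. The remaining terms form a martingale array. Its increments have a deterministic bound of order $(\log k)^{-1/4}$, and its conditional covariance tends to $\Id$. By (F5), $\langle\theta_k,\bar U_k\rangle\to\cN(0,1)$ for any $\cF_{t_k}$-measurable unit vectors $\theta_k$.

Constant choices of $\theta_k$ show that $\bar U_k\to\cN(0,\Id)$. Taking also $\theta_k$ proportional to $\bar I_k^{-1/2}h$ and using \eqref{eqEarly}, we obtain
\begin{equation}
\label{eqScore}
|U_k|^2\to\chi^2_{m-1},\qquad\frac{\langle h,I_k^{-1}S_k\rangle}{\langle h,I_k^{-1}h\rangle^{1/2}}\to\cN(0,1).
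\end{equation}

\emph{Step 3: The estimators.} By Theorem~\ref{thmRates}, the $z$-coordinates of $\hat W_k$ and $\tilde W_k$ are $O_P(1)$. The point with coordinate $U_k$ lies in $\Theta$ with probability tending to one, by \eqref{eqSmall}. Comparing it with $\hat W_k$ in \eqref{eqLAQ} shows that $\hat W_k$ has coordinate $U_k+o_P(1)$.

On bounded sets, the gradient in $z$ is $U_k-z+o_P(1)$ and the Hessian is $-\Id+o_P(1)$. Newton's step is invariant under linear changes of coordinates, so $\check W_k$ also has coordinate $U_k+o_P(1)$. Moreover, $I_k^{-1/2}J_k(W_k^\circ)I_k^{-1/2}\to\Id$ in probability. Both claims now follow from \eqref{eqLAQ} and \eqref{eqScore}. \qed

\section{Proofs for Section~\ref{secExt}}
\label{appExt}

\subsection{Proof of Theorem~\ref{thmCov}}
\label{appCov}

Apply Theorem~\ref{thmRates} with $\Theta=\{W(\beta):\beta\in\RR^d\}$, and put $\hat\Delta=W(\hat\beta_k)-W\in\cT$. By \eqref{eqSmall}, $|\hat\Delta|=O_P((\log k)^{-1/2})$. The assumption on the covariates makes $\beta$ a linear function of the logarithms of the edge weights. This proves the first claim.

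Let $\dot W$ be the derivative of $W(\beta)$ at $\beta_0$. Direct differentiation gives
\[
g_{\dot Wh}(\pi)_v=\EE[X_{UV}^\top h\mid V=v]-\EE[X_{UV}^\top h].
\]
Since $V$ has law $\pi$, we have $\sum_v\pi_v\,g_{\dot Wh}(\pi)_v^2=h^\top I_*h$.

By \eqref{eqCompare}, $|g_\Delta(\pi)|\asymp|\pi\Delta P|$, and this is at most $\|\Delta\|_k/\sqrt{k-1}$ by \eqref{eqNorm}. Hence $g_{\hat\Delta}(\pi)=O_P(k^{-1/2})$. If $I_*$ is nonsingular, then consistency and the expansion $\hat\Delta=\dot W(\hat\beta_k-\beta_0)+O(|\hat\beta_k-\beta_0|^2)$ give $\hat\beta_k-\beta_0=O_P(k^{-1/2})$.

Since $\|\Delta\|_k\le C\sqrt k\,|\Delta|$, we have $\|W(\beta_0+h/\sqrt k)-W-\dot Wh/\sqrt k\|_k\to0$ uniformly for bounded $h$. So \eqref{eqLAQ} becomes
\[
\ell_k\bigl(W(\beta_0+h/\sqrt k)\bigr)-\ell_k(W)=h^\top s_k-\tfrac12h^\top I_*h+o_P(1),
\]
where $h^\top s_k=k^{-1/2}\langle S_k,\dot Wh\rangle$. By (F5), $s_k\to\cN(0,I_*)$. Comparing with the value at $h=I_*^{-1}s_k$ shows that $\sqrt k(\hat\beta_k-\beta_0)=I_*^{-1}s_k+o_P(1)$. \qed

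\subsection{Proof of Proposition~\ref{propRepeat}}

Let $E=\{b\in\RR^n:\pi b=0\}$. We have $\pi W_a=\pi$ and $W_ab=\rho b$ for $b\in E$. Thus $\rho_2+\rho_n=2\rho\ge3/2$, and $W_a$ is identifiable by Corollary~\ref{corIdent}.

Put $\delta=(1-\rho)/4$, and let $\mathcal L_k(a)$ be the likelihood of $\cI_k$ under $W_a$. Since $\dim E\ge2$, we may choose $b_k\in E$ as a function of $\cI_k$ with $|b_k|=\delta$ and $x_kb_k=0$. We claim that for every $|a|\le\delta$,
\begin{equation}
\label{eqFlat}
\inf_k\frac{\mathcal L_k(a+b_k)}{\mathcal L_k(a)}>0\qquad\PP_{W_a}\text{-almost surely}.
\end{equation}

For $b\in E$, we have $M_b(s)=e^{-\rho s}Z(s)b$. By \eqref{eqVar}, its increments after time $s$ have variance $O(e^{(1-2\rho)s})$. Doob's inequality and the Borel--Cantelli lemma, applied to a basis of $E$, give
\[
|M_b(s')-M_b(s)|\le C|b|\,e^{(1/2-\rho+\delta)s}\qquad\text{for all }s'\ge s\text{ and }b\in E.
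\]
Since $M_{b_k}(\tau_k)=0$, it follows that $|x_tb_k|\le Ct^{-1/2+\delta}$ for all $t\le k$. Also, $|x_t-\pi|=O(t^{-4\delta})$ by Lemma~\ref{lemGrowth}(b). Put $y_t(b,v)=f_{W_{a+b}}(x_t)_v/f_{W_a}(x_t)_v-1$. By \eqref{eqSecond}, there is a finite random $t_0\ge4$ such that
\[
|y_t(b_k,v)|\le t^{-1/2-\delta}\qquad\text{whenever }t_0\le t\le k.
\]

The vector $b_k$ depends on the future, so we need a bound that is uniform in $b$. Let $\bar y_t(b,v)$ be $y_t(b,v)$ clipped to $[-t^{-1/2-\delta},t^{-1/2-\delta}]$. It is Lipschitz in $b$ on $\{b\in E:|b|=\delta\}$, uniformly in $t$. For fixed $b$, consider the partial sums of the martingale differences $\sum_v\bar y_t(b,v)\eps_{t+1}(v)$ within the block $2^j\le t<2^{j+1}$. By the maximal Azuma inequality, one of them exceeds $2^{-\delta j/2}$ in absolute value with probability at most $2\exp(-c_02^{\delta j})$, for a deterministic $c_0>0$.

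Take a union bound over a $4^{-j}$-net of the sphere, and apply the Borel--Cantelli lemma. Passing from the net to the sphere costs $O(2^{-j})$ in block $j$. Summing over blocks, we find that the partial sums of the whole series are bounded uniformly in $b$.

For $t_0\le t<k$ and $b=b_k$, clipping has no effect and the summand equals $y_t(b_k,v_{t+1})$. The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ therefore bounds this part of the log-likelihood ratio from below, uniformly in $k$. The terms with $t<t_0$ are bounded because all weights in the family are bounded away from zero. This proves \eqref{eqFlat}.

Suppose now that $\hat a_k$ is consistent on the family. By \eqref{eqFlat}, there is a deterministic $c_1>0$ such that
\[
\int_{|a|\le\delta}\PP_{W_a}\bigl(|\hat a_k-a|<\delta/2,\ \mathcal L_k(a+b_k)\ge c_1\mathcal L_k(a)\bigr)\,da
\]
has positive lower limit, where $da$ is Lebesgue measure on $E$. Write the probability as a sum over $\cI_k$, bound $\mathcal L_k(a)$ by $\mathcal L_k(a+b_k)/c_1$, and substitute $a'=a+b_k$ for each fixed $\cI_k$. This bounds the integral by
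\[
\frac1{c_1}\int_{|a'|\le2\delta}\PP_{W_{a'}}\bigl(|\hat a_k-a'|>\delta/2\bigr)\,da',
\]
which tends to zero by dominated convergence. This is a contradiction. \qed

\section{Auxiliary results}
\label{appAux}

\begin{itemize}
\item[(F1)] \emph{Branching limit} (\cite[Chapter V]{AN}, \cite{Jan}). If $W$ is irreducible with Perron root $1$, the process of Appendix~\ref{appUrn} satisfies $e^{-s}Z(s)\to\zeta\pi$ almost surely, with $0<\zeta<\infty$.

\item[(F2)] \emph{Kolmogorov--Rogozin inequality} \cite[Chapter 2]{Pet}. If $S_N$ is a sum of $N$ independent copies of a nondegenerate real random variable, then $\sup_y\PP(|S_N-y|\le u)\le C(1+u)/\sqrt N$ for all $u\ge0$. The constant depends only on the common law. Adding an independent variable preserves the bound.

\item[(F3)] \emph{Likelihood ratios} \cite[Section 4.3]{Dur}. The likelihood ratio $\Lambda_k$ converges $\PP_W$-almost surely to the density of the absolutely continuous part of $\PP_{W'}$. The laws are singular if and only if the limit is almost surely zero. Also, $\PP_W\ll\PP_{W'}$ if and only if it is almost surely positive.

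\item[(F4)] \emph{Martingale strong law} \cite[Chapter 2]{HH}. A locally square-integrable martingale $M_k$ converges almost surely on $\{\langle M\rangle_\infty<\infty\}$. On the complementary event, it is $o(\langle M\rangle_k^\alpha)$ almost surely for every $\alpha>1/2$.

\item[(F5)] \emph{Martingale central limit theorem} \cite[Corollary 3.1 and the remarks following it]{HH}. Suppose the increments of a martingale difference array are bounded by constants tending to zero, and the sum of their conditional variances tends in probability to a constant $\sigma^2$. Then the row sums converge in distribution to $\cN(0,\sigma^2)$.
\end{itemize}

\end{document}
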